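# Streamline stretching determines linearized Darcy inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear functionals of the conductivity in the Darcy problem with a smooth positive source, linearized at an arbitrary smooth conductivity, over a full $H^s$ ball. Nothing is assumed about the critical points of the potential. Let $J(x)$ be the largest factor by which the gradient flow stretches a tangent vector at $x$ before it leaves the domain. The minimax risk is at most
$$N^{-1/2+o(1)}\Big(\int\min\{J,N^{1/(2s+4)}\}^4\Big)^{1/2},$$
with equality for almost every smooth weight in the sense of prevalence. For such weights the rate exponent, taken as a lower limit, is $(2s+\min\{T,4\})/(4s+8)$, where $T$ is the integrability exponent of $J$. We prove that $T\ge1$ in every dimension, with equality if the boundary is disconnected. For Morse–Smale potentials, $T$ is the minimum of a Hessian ratio over the critical points. For these potentials and $s>d+2$, the exponent persists in the nonlinear experiment up to an error that vanishes with the radius of the ball. Saddle connections can make the Hessian formula false: in dimension three, a chain of $\ell$ saddles, each with ratio $2$, can have $T=1+1/\ell$.

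## 1 Setting and results

The known sharp rates for Darcy functionals are computed at one critical point. A streamline, however, may pass several saddles, and the contraction in one transit can force the next transit to be long. We show that the rate is governed by the volume of the streamlines that accumulate a given amount of stretching. This description holds for every smooth reference with positive source. It reduces to a formula at the critical points when they are nondegenerate and their connections are transversal.

Nickl and Paternain [3] identified the transport equation that obstructs parametric estimation. Liu, Chang and Hu [1] found the linearized rates when the only critical point is a nondegenerate minimum, and left saddles and several critical points open [1, §6]. Schubr [2] treated one exact two-block saddle, with perturbations supported near it, and obtained sharp rates when the block rates agree and the expanding block is larger. We work with the full Sobolev ball of [1].

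Let $\Omega\subset\mathbb R^d$, $d\ge2$, be smooth, bounded and connected, and let $f_0,g\in C^\infty(\overline\Omega)$ be strictly positive. Put $L_f=\operatorname{div}(f\nabla\cdot)$, and let $u_f$ solve $L_fu_f=g$ with zero trace. Write $u_0=u_{f_0}$, $L_0=L_{f_0}$ and $b=\nabla u_0$. In the linearized experiment one observes
$$Y=Ah+N^{-1/2}\mathbb W,\qquad Ah=-L_0^{-1}\operatorname{div}(hb),\qquad \|h\|_{H^s(\Omega)}\le\eta,$$
where $\mathbb W$ is Gaussian white noise. For $\psi\in C_c^\infty(\Omega)$, let $\mathcal R_N(\psi)$ be the minimax mean absolute error for $\int h\psi$. In the nonlinear experiment the mean is $u_f$ and the target is $\int f\psi$. All risk bounds concern large $N$.

Let $\phi_t$ be the flow of $b$ and $\tau(x)$ the exit time from $\Omega$. Define
$$J(x)=\sup_{0\le t<\tau(x)}\|D\phi_t(x)\|,\qquad T=\sup\Big\{\theta\ge0:\int_\Omega J^\theta<\infty\Big\},$$
and
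$$r_N=N^{-1/2}\Big(\int_\Omega\min\{J,N^{1/(2s+4)}\}^4\Big)^{1/2},\qquad e(T)=\frac{2s+\min\{T,4\}}{4s+8}.$$

A lower bound must exclude some weights, since $\psi=b\cdot\nabla v$ with $v\in C_c^\infty(\Omega)$ is always estimable at the parametric rate. We use prevalence [6]. A statement holds for *almost every* $\psi$ if, for every $\psi_0\in C_c^\infty(\Omega)$, it holds almost surely for $\psi_0+\Xi$, where $\Xi$ is the fixed random smooth function in (10) below.

**Theorem 1.** *Let $s\ge0$ and $\eta>0$. For every smooth reference as above,*
$$\mathcal R_N(\psi)\le N^{o(1)}r_N\ \text{ for every }\psi,\qquad \mathcal R_N(\psi)=N^{o(1)}r_N\ \text{ for almost every }\psi.$$
*For almost every $\psi$,*
$$\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N(\psi))}{\log N}=e(T).$$
*If $T>4$, then $\mathcal R_N(\psi)\asymp N^{-1/2}$ for every $\psi\ne0$.*

If $|\{J>R\}|\asymp R^{-m}$, then $r_N$ has exactly the three orders found in [1, 2], including $\sqrt{\log N/N}$ at $m=4$.

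At a critical point $p\in\Omega$ the Hessian $H=D^2u_0(p)$ has trace $g(p)/f_0(p)>0$. Let $\operatorname{tr}H_+$ be the sum of its positive eigenvalues, and put
$$T_p=\frac{\operatorname{tr}H_+}{\lambda_{\max}(H)},\qquad T_{\rm loc}=\min_pT_p.$$
The number $T_p$ is the effective dimension of [1] at a minimum, and the dimension of the expanding block at a two-block saddle. We call $u_0$ *Morse–Smale* if its critical points are nondegenerate and their stable and unstable manifolds meet transversally in $\Omega$.

**Theorem 2.** *For every smooth reference as above the following hold.*

*(a) $1\le T\le T_{\rm loc}$. If $T=T_{\rm loc}$, then $r_N=N^{-e(T)+o(1)}$.*

*(b) If the homology group $H_k(\Omega)$ is nonzero, then $T_{\rm loc}\le d-k$. In particular, $T=T_{\rm loc}=1$ if $\partial\Omega$ is disconnected.*

*(c) If $u_0$ is Morse–Smale, then $T=T_{\rm loc}$.*

Thus the linearized risk never exceeds $N^{-(2s+1)/(4s+8)+o(1)}$, whatever the dimension and the critical set. In a domain with a cavity this is the rate for almost every weight, at every smooth conductivity and positive source.

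For the nonlinear experiment put $\mathcal F(\eta)=\{f:\|f-f_0\|_{H^s(\Omega)}\le\eta\}$. Let $\delta_N=N^{-(s+1)/(2s+2+d)}$, a rate at which $u_f$ can be estimated on this ball.

**Theorem 3.** *Let $s>d+2$.*

*(a) For every smooth reference, small $\eta>0$ and $\psi\neq0$, the nonlinear minimax risk over $\{f\in\mathcal F(\eta):\|u_f-u_0\|_2\le\delta_N\}$ has the same order as $\mathcal R_N(\psi)$.*

*(b) Suppose that $u_0$ is Morse–Smale. For each $\varepsilon>0$ and all sufficiently small $\eta>0$, the nonlinear minimax risk over $\mathcal F(\eta)$ is $O(N^{-e(T_{\rm loc})+\varepsilon})$ for every $\psi$. It is at least $N^{-e(T_{\rm loc})-o(1)}$ for almost every $\psi$. If $T_{\rm loc}>4$, it has order $N^{-1/2}$ for every $\psi\ne0$.*

Transversality cannot be removed from Theorem 2(c).

**Theorem 4.** *Let $d\ge3$ and $\ell\ge1$ be integers. Let $B$ be a symmetric positive definite matrix of size $d-2$ with largest eigenvalue one. There are $\Omega,f_0,g$ as above for which the critical points of $u_0$ are $\ell+1$ minima with Hessian $I_2\oplus B$ and $\ell$ saddles with Hessian orthogonally similar to $\operatorname{diag}(1,-1)\oplus B$, and*
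$$T_{\rm loc}=\operatorname{tr}B+1,\qquad T=\operatorname{tr}B+\frac1\ell,\qquad r_N=N^{-e(T)+o(1)}.$$

For $d=3$ each saddle is, to first order, an equal-rate two-block saddle with $m=2$, but $T=1+1/\ell$. For $d=6$, $B=\operatorname{diag}(1,1,1,\frac14)$ and $\ell=2$, one has $T_{\rm loc}=17/4$ and $T=15/4$. Every critical point is then above the parametric threshold, and yet almost every functional has a polynomially slower rate.

The Fourier truncation of the transport solution, the one-step estimator and the transfer of lower bounds to the nonlinear model are taken from [1]. The use of complete saddle transits in [2] suggested Theorem 4. Lemma 6 is a simple case of Yomdin's rescaling argument [4], and the bound $T\ge1$ uses Kozlovski's entropy formula [5]. A related link between stretching and roughness is familiar for advected tracers [9].

## 2 The risk as a modulus of smoothness

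The maximum principle and Hopf's lemma give $u_0<0$ in $\Omega$ and $\partial_nu_0>0$ on $\partial\Omega$. Extend $u_0$ to an element of $C_c^\infty(\mathbb R^d)$. Its gradient flow is complete, and an orbit that leaves $\Omega$ cannot return. Put $X=b\cdot\nabla$ and $\Lambda=\sup\|Db\|$. Unless stated otherwise, other functions on $\Omega$ are extended by zero. The space $H^s(\Omega)$ carries the quotient norm from $H^s(\mathbb R^d)$.

Let $\gamma=\min(g/f_0)>0$. Since $\operatorname{div}(f_0b)=g$, the flow inside $\Omega$ expands the measure $f_0\,dx$ at rate at least $\gamma$. Hence, for $z\in L^2(\Omega)$,
$$\|z\circ\phi_t\|_2\lesssim e^{-\gamma t/2}\|z\|_2,\qquad |\{\tau>t\}|\lesssim e^{-\gamma t}.\tag{1}$$
The operators
$$G_Sz=-\int_0^Sz\circ\phi_t\,dt,\qquad G=G_\infty,$$
are therefore bounded on $L^2(\Omega)$. For $z\in C_c^\infty(\Omega)$ one has $XGz=z$ in distributions and $GXz=z$.

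Choose $\delta>0$ so that $u_0<-\delta$ on $\operatorname{supp}\psi$ and at all critical points in $\Omega$. Put $K=\{x\in\Omega:u_0(x)\le-\delta\}$, and fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K$. The set $K$ is compact and backward invariant, so it contains the support of $w=G\psi$.

For $R\ge1$ define the norm
$$\omega_R(z)=\inf_{v\in H^2(\mathbb R^d)}\big(\|z-v\|_2+R^{-2}\|v\|_{H^2}\big).$$
Write $m_R(\xi)=\min\{1,\langle\xi\rangle/R\}^2$ and $\Delta_y^2z=z(\cdot+y)-2z+z(\cdot-y)$. Plancherel's theorem gives
$$\omega_R(z)\asymp\|m_R\widehat z\|_2\asymp\sup_{|y|\le1/R}\|\Delta_y^2z\|_2+R^{-2}\|z\|_2.\tag{2}$$
Also $\omega_{R'}\le(R/R')^2\omega_R$ for $1\le R'\le R$.

**Proposition 5.** *For $\psi\ne0$ and $R=N^{1/(2s+4)}$, one has $\mathcal R_N(\psi)\asymp R^{-s}\omega_R(G\psi)$.*

*Proof.* Let $P_R$ be the Fourier multiplier $\vartheta(\xi/R)$, where $\vartheta$ is smooth and radial, equals one on $|\xi|\le1$, and vanishes on $|\xi|\ge2$. For all real $a,a'$,
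$$\|[P_R,X]z\|_{H^{a'}}\lesssim R^{a'-a}\|z\|_{H^a}.\tag{3}$$
Indeed, the Fourier kernel of the commutator is bounded by a multiple of
$$|\widehat b(\xi-\xi')|\,|\xi'|\,|\vartheta(\xi/R)-\vartheta(\xi'/R)|.$$
Where it is nonzero and $|\xi-\xi'|\le R/2$, both frequencies are of order $R$, and the product of the last two factors is $O(|\xi-\xi'|)$. On the rest of its support, $R$, $\langle\xi\rangle$ and $\langle\xi'\rangle$ are all $O(\langle\xi-\xi'\rangle)$. Rapid decay of $\widehat b$ and Young's inequality give (3).

The kernel of $P_R$ is a rescaled Schwartz function. So if $z$ is supported in a fixed compact set, multiplying $P_Rz$ by a cutoff equal to one near that set changes it by $O(R^{-\infty})\|z\|_2$ in $H^2$.

For $v\in H^2\cap H_0^1(\Omega)$, integration by parts gives $\langle Ah,L_0v\rangle=\langle h,Xv\rangle$. The estimator $Y(L_0v)$ thus has risk at most
$$\eta\|\psi-Xv\|_{H^{-s}(\mathbb R^d)}+CR^{-s-2}\|v\|_{H^2(\Omega)}.$$
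Take $v=\chi P_Rw$. Then $\|v\|_{H^2}\lesssim R^2\omega_R(w)$ and
$$\psi-Xv=[P_R,X]w+O_{L^2}(R^{-\infty}).$$
By (3) with $a=0$ and $a=2$, the commutator term has $H^{-s}$ norm $O(R^{-s}\omega_R(w))$. The remainder is negligible because $w\neq0$ and $\omega_R(w)\ge R^{-2}\|w\|_2$. This is the upper bound.

For the lower bound, let $h_*\in H^s(\Omega)$ be the Riesz representative defined by
$$\langle h,\psi\rangle=(h,h_*)_{H^s}+N\langle Ah,Ah_*\rangle\qquad(h\in H^s(\Omega)).$$
Put $M^2=\|h_*\|_{H^s}^2+N\|Ah_*\|_2^2$. The alternatives $0$ and $\min\{\eta,1\}h_*/M$ have Kullback–Leibler divergence at most $1/2$ and target gap $\min\{\eta,1\}M$. Thus $\mathcal R_N(\psi)\gtrsim M$.

Now set $v=NL_0^{-1}Ah_*$ and $r=\psi-Xv$. Then $\langle h,r\rangle=(h,h_*)_{H^s}$, so
$$\|r\|_{H^{-s}(\mathbb R^d)}\lesssim M,\qquad \|v\|_{H^2(\Omega)}\lesssim R^{s+2}M.\tag{4}$$
We first move $v$ away from the boundary. All orbits starting in $\Omega\setminus K$ exit before a fixed time $t_*$, without meeting $\operatorname{supp}\psi$. Hence $v=\int_0^{t_*}r\circ\phi_t\,dt$ on that set. With $v_1=\chi v$ we obtain
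$$r_1:=\psi-Xv_1=\chi r-(X\chi)\int_0^{t_*}r\circ\phi_t\,dt.$$
Composition with $\phi_t$ is uniformly bounded on $H^{-s}(\mathbb R^d)$ for $0\le t\le t_*$. So $r_1$ and $v_1$ also satisfy (4).

Let $v_2=\chi_1P_Rv_1$, where $\chi_1\in C_c^\infty(\Omega)$ equals one near $\operatorname{supp}\chi$. Then
$$\psi-Xv_2=(1-P_R)\psi+P_Rr_1+[P_R,X]v_1+O_{L^2}(R^{-\infty})\|v_1\|_2.$$
By (3) and (4), this has $L^2$ norm $O(R^sM+R^{-3})$. The same bound holds for $w-v_2=G(\psi-Xv_2)$. Since $R^{-2}\|v_2\|_{H^2}\lesssim R^sM$, we get $\omega_R(w)\lesssim R^sM+R^{-3}$. The last term is absorbed by the left side for large $R$. $\square$

Put
$$V(R)=|\{J>R\}|,\qquad I(R)=\int_\Omega\min\{1,J/R\}^4.$$
Then $r_N=R^{-s}I(R)^{1/2}$ at $R=N^{1/(2s+4)}$. It remains to compare $\omega_R(w)^2$ with $I(R)$. In the next two sections we stop the flow at time
$$S=C_0\log R,\qquad C_0=10/\gamma.$$
By (1), $\|G-G_S\|_{L^2\to L^2}\lesssim R^{-5}$ and $|\{\tau>S\}|\lesssim R^{-10}$.

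## 3 An upper bound from cubes that stay together

The function $J$ records first derivatives along a single orbit, whereas $\omega_R$ involves second differences. The following lemma connects the two.

**Lemma 6.** *For every $\varepsilon>0$ and all sufficiently small $\alpha>0$ there is $C_1\ge1$ with the following property. If $Q$ is a closed cube of side $\rho$ and $\operatorname{diam}\phi_t(Q)\le\alpha$ for $0\le t\le t_1$, then*
$$\sup_Q\|D^k\phi_t\|\le(C_1e^{\varepsilon t}/\rho)^k\qquad(k=1,2,\quad0\le t\le t_1).$$

*Proof.* Fix an integer $n\ge\max\{2,2\Lambda/\varepsilon\}$. For $\kappa\ge1/\rho$, the Landau–Kolmogorov inequality on subcubes of side $1/\kappa$ gives
$$\sup_Q\|D^kF\|\le C_n\kappa^k\big(\operatorname{diam}F(Q)+\kappa^{-n}\sup_Q\|D^nF\|\big),\qquad1\le k\le n,\tag{5}$$
where $C_n\ge1$. Choose $t_0$ with $4C_n\le e^{\varepsilon t_0/2}$.

Suppose that $\|D^k\phi_t\|\le\alpha\kappa^k$ on $Q$ for $1\le k\le n$, with $\kappa\ge1/\rho$. This is true at $t=0$ with $\kappa=1/\rho$, because $\rho\le\alpha$. Apply the chain rule to $\phi_{t_0}\circ\phi_t$. Every term other than $D\phi_{t_0}\,D^n\phi_t$ contains at least two derivative factors of $\phi_t$, whose orders sum to $n$. For small $\alpha$ it follows that
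$$\|D^n\phi_{t+t_0}\|\le\big(e^{\Lambda t_0}\alpha+C(n,t_0)\alpha^2\big)\kappa^n\le2e^{\Lambda t_0}\alpha\kappa^n.$$
If $t+t_0\le t_1$, use (5) with $(2e^{\Lambda t_0})^{1/n}\kappa$ in place of $\kappa$. The supposition then holds at time $t+t_0$ with $\kappa$ multiplied by $2C_n(2e^{\Lambda t_0})^{1/n}\le e^{\varepsilon t_0}$. Iterate, and use the chain rule once more at intermediate times. $\square$

Fix $\varepsilon$, and take $\alpha<\min\{1,\operatorname{dist}(K,\partial\Omega)\}$ as in the lemma. Let $Q(x,\rho)$ be the closed cube with center $x$ and side $\rho\le1$. Call a cube $Q$ *coherent* if $\operatorname{diam}\phi_t(Q)\le\alpha$ at every time $t\in[0,S]$ at which $\phi_t(Q)$ meets $K$. These times form an initial interval, and at all other times $\psi\circ\phi_t=0$ on $Q$. So on a coherent cube,
$$|D^2(\psi\circ\phi_t)|\lesssim e^{2\varepsilon t}\rho^{-2}\qquad(0\le t\le S).\tag{6}$$

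Let $Z_\rho$ be the set of centers of cubes of side $\rho$ that are not coherent. With $c_1=\alpha/(2\sqrt d)$, we claim that
$$|Z_\rho|\lesssim e^{2d\varepsilon S}\,V(c_1/\rho).\tag{7}$$
If $\sqrt d\rho\ge\alpha$, then $V(c_1/\rho)=|\Omega|$, and (7) holds because $Z_\rho$ lies in a fixed bounded set.

Otherwise, let $Q$ be a cube that is not coherent, and let $t_1\le S$ be the first time at which its image has diameter $\alpha$. This image meets $K$, so it lies in $\Omega$. At some point of $Q$ we have $\|D\phi_{t_1}\|\ge2c_1/\rho$. By the second-derivative bound in Lemma 6, $\|D\phi_{t_1}\|>c_1/\rho$ at all points of $Q$ within distance $c\rho e^{-2\varepsilon S}$ of that point. Therefore
$$|Q\cap\{J>c_1/\rho\}|\gtrsim\rho^de^{-2d\varepsilon S}.$$
Integrating over the center of $Q$ proves (7).

Let $|y|\le1/R$, and let $\rho_0$ be the smallest dyadic number that is at least $2/R$. On $Z_{\rho_0}$ use the bound $|\Delta_y^2G_S\psi|\lesssim S$. For any other $x$, take the largest dyadic $\rho\in[\rho_0,1]$ with $x\notin Z_\rho$. Then $\rho=1$ or $x\in Z_{2\rho}$, and (6) gives
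$$|\Delta_y^2G_S\psi(x)|\lesssim Se^{2\varepsilon S}(R\rho)^{-2}.$$
Summing over dyadic $\rho$ and using (7), we find
$$\|\Delta_y^2G_S\psi\|_2^2\lesssim S^2e^{(2d+4)\varepsilon S}\Big(R^{-4}+\sum_{\rho_0\le\rho\le1}(R\rho)^{-4}V(c_1/\rho)\Big)\lesssim S^2e^{(2d+4)\varepsilon S}I(R).$$
The last step sums a geometric series at each point and uses $J\ge1$. Since $\varepsilon$ is arbitrary, (2) yields
$$\omega_R(w)^2\le R^{o(1)}I(R).\tag{8}$$

Suppose now that $J\in L^\theta$ for some $\theta>4$. The proofs of (6) and (7) are valid for any horizon $S$, and we take $S=t$. Every sufficiently small cube is coherent. Choosing the largest coherent dyadic side at each point gives
$$\int|D^2(\psi\circ\phi_t)|^{\theta/2}\lesssim e^{(\theta+2d)\varepsilon t}\Big(1+\sum_{\rho\le1}\rho^{-\theta}V(c_1/\rho)\Big)\lesssim e^{(\theta+2d)\varepsilon t}.$$
The integrand vanishes outside $\{\tau>t\}$. For small $\varepsilon$, Hölder's inequality and (1) show that $\|\psi\circ\phi_t\|_{H^2}$ decays exponentially. Thus $w\in H^2$, and Proposition 5 gives the parametric assertion of Theorem 1.

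## 4 Lower bounds from separated streamlines

The contributions of different parts of an orbit to $G\psi$ may cancel, and orbits that separate may later approach each other again. We show that for almost every weight these effects cost only a factor $R^{o(1)}$.

Fix $K$ and $\chi$ as in Section 2 for the weight zero, so that they do not depend on $\psi$. Let $(e_k)_{k\ge1}$ be the real trigonometric basis of a cube containing $\overline\Omega$ in its interior, ordered by frequency. Put $z_k=G_S(\chi e_k)$.

**Lemma 7.** *Fix $\alpha'>0$. There is $C$ such that the following holds for large $S$. If $0\le t\le S-1$, the points $\phi_tx$ and $\phi_ty$ lie in $K$, and $|\phi_tx-\phi_ty|\ge\alpha'$, then $|z_k(x)-z_k(y)|\ge S^{-C}$ for some $k\le S^C$.*

*Proof.* Let $\nu(\zeta)=\int_0^S[\zeta(\phi_{t'}x)-\zeta(\phi_{t'}y)]\,dt'$. This signed measure has total variation at most $2S$. Put $\sigma=c_2/S$ with $c_2>0$ small. By symmetry assume that $a=u_0(\phi_tx)\le a'=u_0(\phi_ty)$. We first find a function $\zeta$ with bounded Lipschitz norm, supported where $\chi=1$, such that $\nu(\zeta)\gtrsim\sigma^2$.

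If $a'\ge a+\sigma$, take $\zeta=\min\{\sigma/2,(a+\sigma-u_0)_+\}$ on $\Omega$. Along the orbit of $x$ it equals $\sigma/2$ until time $t+c\sigma$. Along the orbit of $y$ it is at most $\sigma/2$ and vanishes after time $t$. Hence $\nu(\zeta)\gtrsim\sigma^2$.

If $a'<a+\sigma$, take $\zeta=(\sigma-|\cdot-\phi_tx|)_+$. Its integral along the orbit of $x$ is at least $c\sigma^2$. Suppose that $|\phi_{t'}y-\phi_tx|\le\sigma$ for some $t'\in[0,S]$. The gradient structure and Cauchy–Schwarz give
$$|\phi_{t'}y-\phi_ty|^2\le S\,|u_0(\phi_{t'}y)-u_0(\phi_ty)|\le CS\sigma=Cc_2.$$
For small $c_2$ this contradicts the separation by $\alpha'$. So the integral along the orbit of $y$ is zero, and again $\nu(\zeta)\gtrsim\sigma^2$.

A Fejér mean of order $\lceil S^7\rceil$ approximates $\zeta$ uniformly within $O(S^{-7/2})$. Replacing $\zeta$ by this mean changes $\nu(\chi\zeta)=\nu(\zeta)$ by $o(S^{-2})$. The mean has $O(S^{7d})$ bounded coefficients, so one of its basis functions has the required property. $\square$

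Fix a small $\varepsilon>0$. Below, the constant in an exponent $C\varepsilon$ does not depend on $\varepsilon$. We claim that for every large $R$ with $V(R)>R^{-4}$ there is an index $k=k(R)\le S^C$ such that
$$\omega_R\big(G(\chi e_k)\big)^2\ge R^{-C\varepsilon}V(R).\tag{9}$$

Choose $t_*\ge1$ so that $\phi_{-t_*}$ maps $\overline\Omega$ into the interior of $K$. Take $\alpha$ in Lemma 6 so small that $\phi_{-t_*}$ also maps the closed $\alpha$-neighborhood of $\Omega$ into $K$. Put
$$\rho=C_1e^{\varepsilon S}/R,\qquad E=\{J>R,\ \tau\le S\}.$$
Then $|E|\ge V(R)/2$ for large $R$.

Let $x\in E$. There is $t<\tau(x)$ with $\|D\phi_t(x)\|>R$. By Lemma 6, the image of $Q(x,\rho)$ must reach diameter $\alpha$ at a first time $t_1\le t$. At that time $\|D\phi_{t_1}\|\le R$ on the cube, and some point of the image is at distance at least $\alpha/2$ from $\phi_{t_1}x$. Consequently
$$\big|\{y\in Q(x,\rho):|\phi_{t_1}y-\phi_{t_1}x|\ge\alpha/4\}\big|\gtrsim R^{-d}.$$
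Since $\alpha\le\sqrt d\rho e^{\Lambda t_1}$, we have $t_1\ge t_*$ for large $R$. Lemma 7 applies to each such pair at time $t_1-t_*$, with $\alpha'=\alpha e^{-\Lambda t_*}/4$. By the pigeonhole principle, one index $k\le S^C$ satisfies
$$|z_k(x)-z_k(y)|\ge S^{-C}$$
on a set of pairs with $y\in Q(x,\rho)$ whose measure is at least $cS^{-C}R^{-d}V(R)$.

Let $R'=R^{-\varepsilon}/\rho$. Since $\|z_k\|_\infty\lesssim S$, the function $P_{R'}z_k$ varies by $O(SR^{-\varepsilon})$ on each cube of side $\rho$. So $(1-P_{R'})z_k$ carries at least half of the difference at each of these pairs. Squaring and integrating over the pairs gives
$$\rho^d\|(1-P_{R'})z_k\|_2^2\gtrsim S^{-3C}R^{-d}V(R).$$
On the other hand,
$$\|(1-P_{R'})z_k\|_2\lesssim\omega_{R'}(z_k)\le(R/R')^2\omega_R(z_k).$$
Both $R\rho$ and $R/R'$ are $O(R^{C\varepsilon})$. Finally, $z_k$ differs from $G(\chi e_k)$ by $O(R^{-5})$ in $L^2$, which is negligible. This proves (9).

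Let $\xi_k$ be independent and uniform on $[-1,1]$, and define
$$\Xi=\chi\sum_{k\ge1}a_k\xi_ke_k,\qquad a_k=\exp\big(-(\log k)^2\big).\tag{10}$$
The series converges in $C^\infty$, uniformly in the $\xi_k$. For $k\le S^C$ one has $a_k=R^{-o(1)}$.

Fix $\psi_0$ and put $w=G(\psi_0+\Xi)$, which is almost surely nonzero. Let $k=k(R)$, and condition on all coefficients except $\xi_k$. By the triangle inequality, the values of $\xi_k$ for which
$$\omega_R(w)\le R^{-\varepsilon}a_k\,\omega_R\big(G(\chi e_k)\big)$$
form a set of diameter at most $2R^{-\varepsilon}$. These probabilities are summable over dyadic $R$. By Borel–Cantelli and (9), almost surely
$$V(R)\lesssim R^{C\varepsilon}\omega_R(w)^2\qquad\text{for all dyadic }R\ge1.$$
Here the scales with $V(R)\le R^{-4}$ are covered by $\omega_R(w)\ge R^{-2}\|w\|_2$. For arbitrary $R\ge2$, summation over dyadic $R'$ now gives
$$I(R)\lesssim R^{-4}+\sum_{1\le R'\le R}(R'/R)^4V(R')\lesssim R^{C\varepsilon}(\log R)\,\omega_R(w)^2.$$
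Let $\varepsilon$ tend to zero along a sequence. With (8) and Proposition 5, this proves the two risk bounds in Theorem 1.

If $\theta\le4$ and $J\in L^\theta$, then $I(R)\lesssim R^{-\theta}$. Conversely, $I(R)\gtrsim R^{-4}+V(R)$, and a bound $V(R)\lesssim R^{-\theta}$ implies $T\ge\theta$. Therefore
$$\liminf_{R\to\infty}\frac{\log(1/I(R))}{\log R}=\min\{T,4\},$$
which gives the exponent $e(T)$. The proof of Theorem 1 is complete.

## 5 Critical points and transversal transits

**The bound $T\ge1$.** Kozlovski's formula [5] states that a $C^\infty$ map $\Phi$ of a closed Riemannian manifold has topological entropy
$$\lim_{n\to\infty}\frac1n\log\int\|(D\Phi^n)^\wedge\|,$$
where $\wedge$ denotes the induced map on the full exterior algebra. Regard $\phi_1$ as a map of a large flat torus. Since $u_0$ increases strictly along nonconstant orbits, every invariant probability measure is carried by fixed points. The entropy is zero by the variational principle, and so $\int_\Omega\|D\phi_n\|\le e^{o(n)}$. For $0<\theta<1$, Hölder's inequality and (1) give
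$$\int_\Omega J^\theta\lesssim\sum_{n\ge0}\int_{\{\tau>n\}}\|D\phi_n\|^\theta\lesssim\sum_{n\ge0}e^{o(n)-(1-\theta)\gamma n}<\infty.$$

**The bound $T\le T_p$.** We show that for every critical point $p$, degenerate or not,
$$V(R)\ge R^{-T_p-o(1)}.\tag{11}$$
Together with the bounds on $I(R)$ at the end of Section 4, this gives the rest of Theorem 2(a).

Place $p$ at zero and write $b(z)=Hz+n(z)$. Let $\pi_+$ be the orthogonal projection onto the positive spectral subspace of $H$, of dimension $m$, and let $\pi_0=1-\pi_+$. Take $\varepsilon$ small compared with the positive eigenvalues and with the gaps between distinct eigenvalues. Choose $r$ so that $\|Dn\|\le\varepsilon/8$ on the closed ball $B_r\subset\Omega$.

Let $x=\pi_+x$ and $y=\pi_0y$ satisfy $|x|\le r/4$ and $|y|\le re^{-\varepsilon t}/4$. On $0\le a\le t$ consider the equation
$$z(a)=e^{aH}y+e^{(a-t)H}x+\int_0^ae^{(a-a')H}\pi_0n(z(a'))\,da'-\int_a^te^{(a-a')H}\pi_+n(z(a'))\,da'.$$
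In the norm $\sup_ae^{\varepsilon(t-a)}|z(a)|$, the first two terms together have size at most $r/2$. Each integral vanishes at $z=0$ and has Lipschitz constant at most $1/8$. The contraction principle therefore gives an orbit in $B_r$ with $\pi_0z(0)=y$ and $\pi_+z(t)=x$.

Let $E_t$ be the set of points that stay in $B_r$ until time $t$. We have shown that for each such $y$, the image under $\pi_+\phi_t$ of the slice $E_t\cap\{\pi_0z=y\}$ contains a fixed $m$-dimensional ball. In $B_r$ the flow expands $m$-dimensional volume at rate at most $\operatorname{tr}H_++d\varepsilon$. Integrating over $y$ gives
$$|E_t|\gtrsim e^{-(\operatorname{tr}H_++2d\varepsilon)t}.$$
Split a tangent vector as $v_1+v_2$, where $v_1$ is its projection onto the top eigenspace of $H$. Along orbits in $B_r$, the cone $|v_2|\le|v_1|$ is invariant, and in it $|v_1|$ grows at rate at least $\lambda_{\max}(H)-\varepsilon$. Thus $J\ge e^{(\lambda_{\max}(H)-\varepsilon)t}$ on $E_t$. This proves (11).

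**Topology.** Suppose that $T_{\rm loc}>d-k$. Then every critical Hessian has at least $d-k+1$ positive eigenvalues. Approximate $u_0$ in $C^2$ by a Morse function that agrees with it near $\partial\Omega$. All critical points of a close approximation have index at most $k-1$, so $H_k(\Omega)=0$ by Morse theory. If $\partial\Omega$ is disconnected, Alexander duality gives $H_{d-1}(\Omega)\ne0$. This proves Theorem 2(b).

**Morse–Smale potentials.** We prove a stronger statement that is stable under perturbation. For $\tilde u$ close to $u_0$ in $C^2(\mathbb R^d)$, let $\tilde\phi_t$ be its gradient flow and $\tilde\tau$ the first exit time from $\Omega$. Put
$$\tilde F(z)=\exp\int_0^{\tilde\tau(z)}\max\{0,\lambda_{\max}(D^2\tilde u(\tilde\phi_tz))\}\,dt,$$
with $\tilde F=1$ outside $\Omega$. For $\tilde u=u_0$ one has $J\le\tilde F$, so the next lemma implies Theorem 2(c).

**Lemma 8.** *If $u_0$ is Morse–Smale and $0<\theta<T_{\rm loc}$, then $\int_\Omega\tilde F^\theta$ is bounded uniformly on a $C^2$ neighborhood of $u_0$.*

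*Proof.* A *$\kappa$-graph* over a subspace $E$ is a Borel set in which any two points satisfy $|\pi_{E^\perp}(z-z')|\le\kappa|\pi_E(z-z')|$. We integrate over it with Hausdorff measure of dimension $\dim E$. Call $(z,E)$ *good* if, for some $\kappa>0$, the integrals $\int_D\tilde F^\theta$ are uniformly bounded over all $\kappa$-graphs $D\subset B(z,\kappa)$ over $E$ and all $\tilde u$ with $\|\tilde u-u_0\|_{C^2}\le\kappa$.

We use three elementary facts.

1. If the orbit of $z\in\overline\Omega$ exits, every $(z,E)$ is good, because $\tilde F$ is uniformly bounded near $z$.
2. If $(z,E')$ is good and $E'\subset E$, then $(z,E)$ is good. To see this, slice a graph by its projection onto $E\ominus E'$ and apply Fubini's theorem.
3. If $(\phi_tz,D\phi_t(z)E)$ is good for some $t\ge0$, then $(z,E)$ is good. Indeed, $\tilde\phi_t$ is $C^1$ close to $\phi_t$, and $\tilde F\le C_t\,\tilde F\circ\tilde\phi_t$.

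Every orbit either exits or converges to a critical point. We claim that $(z,E)$ is good whenever $z\in W^s(p)$ and $E+T_zW^s(p)=\mathbb R^d$. The lemma follows by taking $E=\mathbb R^d$ and using compactness of $\overline\Omega$.

We argue by downward induction on $u_0(p)$. Put $H=D^2u_0(p)$ and $m=\dim W^u(p)\ge1$. By fact 2, we may assume that $\dim E=m$. Choose $\varepsilon>0$ with
$$\theta(\lambda_{\max}(H)+\varepsilon)<\operatorname{tr}H_+-\varepsilon.$$
Take smooth coordinates $(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$ centered at $p$, with orthogonal differential there, in which the local unstable and stable manifolds are $\{y=0\}$ and $\{x=0\}$. On a small box $|x|,|y|\le r$, the field satisfies $Db=H+O(r)$ and $\partial_xb_y=O(|y|)$.

The orbit of a point $z'$ in the compact annulus $\{r/2\le|x|\le r,\ y=0\}$ either exits or converges to a higher critical point. Transversality and the induction hypothesis make $(z',T_{z'}W^u(p))$ good. By a finite covering, there is a small $\kappa>0$ with the following property. The integral $\int_D\tilde F^\theta$ is uniformly bounded over Borel sets $D\subset\{r/2\le|x|\le r,\ |y|\le\kappa\}$ in which any two points satisfy
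$$|y-y'|\le\kappa|x-x'|.\tag{12}$$

Take $\kappa_1$ much smaller than $\kappa$, and then take $\tilde u$ sufficiently close to $u_0$. An orbit of $\tilde\phi_t$ can leave the slab $\{|x|\le r,\ |y|\le\kappa_1\}$ only through $|x|=r$. For two orbits in the slab at which equality holds in (12),
$$\frac d{dt}|y-y'|\le-c|y-y'|+C\big(\kappa_1+\|\tilde u-u_0\|_{C^2}\big)|x-x'|<0,\qquad\frac d{dt}|x-x'|>0.$$
So (12) is preserved in the slab, and so is its version for tangent vectors. For small $r$ and $\kappa$, the volume of an $m$-plane in this cone grows at rate at least $\operatorname{tr}H_+-\varepsilon$. Also $\lambda_{\max}(D^2\tilde u)\le\lambda_{\max}(H)+\varepsilon$ in the slab.

The inclination lemma [7, Chapter 2] gives $D\phi_t(z)E\to T_pW^u(p)$ as $t\to\infty$. By fact 3, it is therefore enough to consider sets $D\subset\{|x|<r/2,\ |y|<\kappa_1\}$ that satisfy (12). Fix a time step $t_0$ during which no orbit in the slab moves by $r/4$. Let $D_n$ consist of the points of $D$ that first have $|x|\ge r/2$ at step $n$. Then $\tilde\phi_{nt_0}D_n$ is one of the sets controlled above. The area formula gives
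$$\int_{D_n}\tilde F^\theta\lesssim\exp\Big(nt_0\big[\theta(\lambda_{\max}(H)+\varepsilon)-(\operatorname{tr}H_+-\varepsilon)\big]\Big)\int_{\tilde\phi_{nt_0}D_n}\tilde F^\theta.$$
These bounds are summable in $n$. The remaining points of $D$ form a null set, since their images have bounded volume while the Jacobian tends to infinity. This closes the induction. $\square$

## 6 The nonlinear experiment

Let $s>d+2$, so that also $s>d/2+3$. Since $H^s$ is an algebra, a Neumann series shows that for small $\eta$,
$$\|u_f-u_0\|_{H^{s+1}}\lesssim\eta\qquad(f\in\mathcal F(\eta)),$$
and that the Dirichlet $H^2$ estimate for $L_f$ is uniform. In particular, $u_f$ has an extension that is $C^3$ close to $u_0$, and $1/2\le u_f/u_0\le2$ in $\Omega$. The estimates (1) hold uniformly for these potentials, after decreasing $\gamma$.

For $f=f_0+h$ and $v\in H^2\cap H_0^1$ one has the exact identity
$$\langle u_f-u_0,L_fv\rangle=\langle h,Xv\rangle=\langle Ah,L_0v\rangle.$$
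Thus $\|u_f-u_0\|_2\lesssim\|Ah\|_2$. The two alternatives of Proposition 5 have potentials at distance $O(N^{-1/2})$, so they belong to both classes in Theorem 3. Both nonlinear risks are therefore at least $cM$, and the proof of Proposition 5 shows that $M\asymp\mathcal R_N(\psi)$. With Theorems 1 and 2, this gives all the lower bounds.

For the upper bounds, let $\tilde f\in\mathcal F(\eta)$ be a pilot independent of $Y$. Put $\tilde u=u_{\tilde f}$, $h=f-\tilde f$ and $e=u_f-\tilde u$. We arrange that $\mathbb E\|e\|_2^2\lesssim\delta_N^2$. In part (a), take $\tilde f=f_0$. In part (b), split the observation into two independent copies with doubled variance. Use the first to maximize the likelihood over a $\delta_N$-net of $\{u_f:f\in\mathcal F(\eta)\}$ in $L^2$. The net can be chosen with logarithmic size $O(\delta_N^{-d/(s+1)})=O(N\delta_N^2)$, and a Gaussian union bound gives the required estimate.

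Let $\tilde w=-\int_0^\infty\psi\circ\tilde\phi_t\,dt$. These functions are supported in a fixed compact subset of $\Omega$. Put $v=\chi P_R\tilde w$, where $\chi\in C_c^\infty(\Omega)$ equals one near that set and $R=N^{1/(2s+4)}$. The estimator
$$\widehat\Phi=\langle\tilde f,\psi\rangle+Y(L_{\tilde f}v)-\langle g,v\rangle$$
has conditional bias
$$-\langle h,\psi-\nabla\tilde u\cdot\nabla v\rangle+\langle h,\nabla e\cdot\nabla v\rangle\tag{13}$$
and conditional standard deviation $O(N^{-1/2}\|v\|_{H^2})=O(R^{-s}\omega_R(\tilde w))$.

For the first term of (13), put $k=h/\tilde f$ and $q=\tilde f\nabla\tilde u$. Extend $k,q,g$ to $\mathbb R^d$ with bounded $H^s$ norms. Because $\operatorname{div}q=g$ in $\Omega$, the operator $q\cdot\nabla$ equals $\operatorname{div}(q\,\cdot)-g$ on functions compactly supported there. It follows that
$$\langle h,\psi-\nabla\tilde u\cdot\nabla v\rangle=\langle k,(1-P_R)(\tilde f\psi)\rangle+\langle[P_R,q\cdot\nabla+g]k,\tilde w\rangle+O(R^{-\infty}).$$
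The first term on the right is $O(R^{-2s})$. For the second, use
$$\frac{R^s}{m_R(\xi)}\,\langle\xi'\rangle\,|\vartheta(\xi/R)-\vartheta(\xi'/R)|\lesssim\langle\xi-\xi'\rangle\langle\xi'\rangle^s+\langle\xi-\xi'\rangle^s\langle\xi'\rangle^3.$$
For $|\xi-\xi'|\le R/2$ this follows as in (3). Otherwise $R\lesssim\langle\xi-\xi'\rangle$, and either $m_R(\xi)\gtrsim1$ or $|\xi'|>R/4$. Young's inequality, $s>d/2+3$ and (2) now bound the commutator term by $CR^{-s}\omega_R(\tilde w)$.

For the second term of (13) we use the energy argument of [8]. One has $\operatorname{div}(kq)=-L_fe$, and $q$ points outward on $\partial\Omega$. Multiplying by $k$ and integrating gives $\frac12\int gk^2\le-\langle k,L_fe\rangle$, so $\|h\|_2\lesssim\|e\|_{H^2}$. Since $e$ is bounded in $H^{s+1}$, interpolation yields
$$\|h\|_2\|\nabla e\|_\infty\lesssim\|e\|_2^\mu,\qquad\mu=\frac{(s-1)+(s-d/2)}{s+1}<2.$$
The expectation of the right side is $O(\delta_N^\mu)=O(N^{-1/2})$, because $s>d+2$. This term is thus controlled by the same bound as the standard deviation. Altogether,
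$$\mathbb E|\widehat\Phi-\langle f,\psi\rangle|\lesssim N^{-1/2}+R^{-s}\sup_{\tilde f}\omega_R(\tilde w),\tag{14}$$
where the supremum is over the possible pilots. Proposition 5 now gives part (a).

For part (b), the variational equations show that before exit,
$$\|D\tilde\phi_t\|\le\min\{\tilde F,e^{Ct}\},\qquad\|D^2\tilde\phi_t\|\lesssim t\min\{\tilde F,e^{Ct}\}^2.$$
If $T_{\rm loc}>4$, apply Lemma 8 with some $\theta>4$. Hölder's inequality and (1) then give uniform exponential decay of $\|\psi\circ\tilde\phi_t\|_{H^2}$. So $\omega_R(\tilde w)\lesssim R^{-2}$, and (14) is $O(N^{-1/2})$.

Suppose instead that $a=T_{\rm loc}\in[1,4]$. Let $z$ be the integral defining $\tilde w$, stopped at $S=C_0\log R$, and put $F_S=\min\{\tilde F,e^{CS}\}$. Lemma 8, with $\theta$ close to $a$ and $\eta$ small, gives $\int_\Omega F_S^a\lesssim R^\varepsilon$. Moreover,
$$|z|\lesssim S,\qquad|\nabla z|\lesssim SF_S,\qquad|D^2z|\lesssim S^2F_S^2.$$
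Now use
$$\|\Delta_y^2z\|_2^2\lesssim|y|^a\begin{cases}\|z\|_\infty^{2-a}\int|\nabla z|^a,&1\le a\le2,\\[2pt] \|z\|_\infty^{2-a/2}\int|D^2z|^{a/2},&2\le a\le4.\end{cases}$$
By (1) and (2), $\omega_R(\tilde w)\lesssim R^{-a/2+\varepsilon}$ uniformly in the pilot. Substitution in (14) completes the proof of Theorem 3.

## 7 A positive-source example with a chain of saddles

We first construct a planar chain. Take copies $\Sigma_0,\dots,\Sigma_\ell$ of $\mathbb C$. For $j=1,\dots,\ell$, cut $\Sigma_{j-1}$ and $\Sigma_j$ along the ray $\{j+iy:y\ge0\}$ and glue them crosswise. The result is a connected branched cover of $\mathbb C$ with one simple branch point $c_j$ over each $j$. Its monodromy at infinity is an $(\ell+1)$-cycle, so its compactification has genus zero by the Riemann–Hurwitz formula. The covering map is therefore a polynomial $P(\zeta)$ of degree $\ell+1$ with simple zeros. Its critical points are the $c_j$, and $P(c_j)=j$.

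The function $|P|^2$ has Hessian $2|P'|^2I_2$ at each zero of $P$. Its other critical points are the $c_j$, where its Hessian has eigenvalues $\pm2j|P''(c_j)|$. Put $W=\Gamma(|P|^2)$, where $\Gamma$ is smooth, has positive derivative and tends to infinity. Choose the values $\Gamma'(j^2)$ so that the saddle eigenvalues become $\pm1$. Then modify $\Gamma$ separately on each component of $\{|P|^2<1/2\}$, keeping its derivative positive and leaving it unchanged near $1/2$, so that each minimum has Hessian $I_2$.

The gradient lines of $W$ are the lifts of the rays $\arg P=\text{const}$. Along them,
$$\frac{d|P|}{dt}=2\Gamma'(|P|^2)\,|P|\,|P'|^2=\begin{cases}|P|\,(1+O(|P|))&\text{near a zero of }P,\\[2pt] 2|P-j|\,\big(1+O(|P-j|^{1/2})\big)&\text{near }c_j.\end{cases}$$
A full transit past $c_j$ along a ray of small argument thus takes time $\log(1/|\arg P|)+O(1)$.

Fix a level above all critical values of $W$. For $\zeta$ below that level, let $\sigma(\zeta)$ be the time needed to reach it. An orbit passes each saddle at most once, so
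$$\sigma\le\log_+\frac1{|P|}+\ell\log_+\frac1{|\arg P|}+C.$$
Near a point where $P$ is real and nonnegative, $|\arg P|$ is comparable in a local holomorphic coordinate to one of $|\operatorname{Im}\zeta|$, $|\operatorname{Im}\zeta^2|$ and $|\arg\zeta|$. Hence $e^{a\sigma}$ is integrable for every $a<1/\ell$.

Conversely, start on $\Sigma_0$ with $1/4<|P|<1/2$ and small positive argument. The ray crosses all the cuts, so its lift makes a full transit past each of $c_1,\dots,c_\ell$. On this sector $\sigma\ge\ell\log(1/\arg P)-C$. The two estimates give
$$|\{\sigma>t\}|=e^{-t/\ell+o(t)}.\tag{15}$$

Now put $\beta=\operatorname{tr}B$, and on $\mathbb C\times\mathbb R^{d-2}$ define
$$U(\zeta,z)=W(\zeta)+\tfrac12z^{\mathsf T}Bz,\qquad\Omega=\{U<L\},\qquad u_0=U-L,$$
where $L-1$ exceeds every critical value. The domain is smooth and bounded. It is connected because its closure is a deformation retract of $\mathbb R^d$. At every critical point $\Delta U\ge\beta>0$. For a sufficiently large constant $\kappa$, the conductivity $f_0=e^{\kappa u_0}$ therefore has the strictly positive source
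$$g=\operatorname{div}(f_0\nabla u_0)=f_0\big(\Delta U+\kappa|\nabla U|^2\big).$$
The saddles have $T_p=\beta+1$ and the minima have $T_p=\beta+2$.

The flow is the product of the planar flow and $z\mapsto e^{tB}z$. Integrating in $z$, and applying (15) at the levels $L-1$ and $L$, gives
$$|\{\tau>t\}|=e^{-(\beta+1/\ell)t+o(t)}.$$
Since $\|e^{tB}\|=e^t$, we have $J\ge e^\tau$. The largest Hessian eigenvalue is one at every critical point, and an orbit spends a bounded time in $\Omega$ outside any fixed neighborhood of these points. So also $J\le C_\varepsilon e^{(1+\varepsilon)\tau}$ for every $\varepsilon>0$. It follows that
$$V(R)=R^{-\beta-1/\ell+o(1)}.$$
Thus $T=\beta+1/\ell$ and $r_N=N^{-e(T)+o(1)}$, which proves Theorem 4.
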